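\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GE}{\mathcal{G}^{\mathrm E}_N}
\newcommand{\GL}{\mathcal{G}^{\mathrm L}_N}
\newcommand{\OP}{O_{\PP}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title[Particle Adjoints for the Viscous Vortex Model]{Particle Adjoints for the Viscous Vortex Model: Where the Microscopic--Macroscopic Correspondence Breaks Down}
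\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The stochastic vortex system converges to the two-dimensional Navier--Stokes equation. We show that its pathwise adjoint gradient need not converge. We work on the torus in continuous time, with a smooth drift control, a smooth positive initial density and a smooth linear terminal objective. For $N$ vortex blobs of radius $\eps\ge e^{-c_0N}$, the Lagrangian (discretize-then-optimize) gradient, tested against a smooth field, has error $O(\eps^2+N^{-1/2})$ in probability. If instead $\log(1/\eps)\gg N\log^2N$ and the data satisfy a generic nondegeneracy condition, it diverges, and we find the exact asymptotics of its logarithm. For point vortices this logarithm, divided by $N^2$, converges to an explicit L\'evy distribution. An Eulerian (optimize-then-discretize) gradient computed from the same particles converges whenever $\eps\to0$.
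\end{abstract}

\maketitle

\begin{quote}
\noindent{\small{\bf Keywords:} nonlinear Fokker--Planck equation, adjoint methods, random vortex method, discretize-then-optimize, propagation of chaos, stable laws}
\end{quote}

\section{Introduction}

In two dimensions, the vorticity of a viscous fluid solves a nonlinear Fokker--Planck equation, and the random vortex method is its classical particle solver. Consider on the torus $\TT=\R^2/\mathbb Z^2$ the problem
\[
\min_a\ \mathcal J(\rho_T),\qquad \mathcal J(\rho_T)=\int\psi\,\rho_T\d x,
\]
under the constraint
\begin{equation}\label{eq:FP}
\partial_t\rho+\nabla\cdot\big((a+K*\rho)\rho\big)=\Delta\rho,\qquad K=\gamma\nabla^\perp g,\qquad \Delta g=2\pi(\delta_0-1).
\end{equation}
Here $K$ is the Biot--Savart kernel and $\gamma\neq0$ is arbitrary. For $a=0$ this is the Navier--Stokes equation, with vorticity proportional to $\rho-1$. The adjoint equation is
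\begin{equation}\label{eq:adj}
\partial_t\mu+\Delta\mu+a\cdot\nabla\mu+\int K(x-y)\cdot\big(\nabla\mu(x)-\nabla\mu(y)\big)\rho(y)\d y=0,\qquad\mu_T=\psi,
\end{equation}
and the gradient of the objective with respect to $a$ is $\G=\int_0^T\rho_t\nabla\mu_t\d t$.

The particle solver uses blobs of radius $\eps$. Fix a smooth radial probability density $\eta$ supported in the unit disc, and let $\eta_\eps=\eps^{-2}\eta(\cdot/\eps)$ and $K_\eps=K*\eta_\eps$. Point vortices are the case $K_0=K$. Starting from independent samples of $\rho_0$, the particles follow
\begin{equation}\label{eq:X}
\mathrm dX_j=b_j(X)\d t+\sqrt2\d W_j,\qquad b_j(x)=a(x_j)+\frac1N\sum_{k\ne j}K_\eps(x_j-x_k).
\end{equation}
Their empirical measure is $\rho^N_t$. Differentiating $\mathcal J(\rho^N_T)$ with the Brownian paths held fixed gives the pathwise adjoint
\begin{equation}\label{eq:Y}
-\dot Y_j=\nabla a(X_j)^\top Y_j+\frac1N\sum_{k\ne j}\nabla K_\eps(X_j-X_k)^\top(Y_j-Y_k),\qquad Y_{j,T}=\nabla\psi(X_{j,T}).
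\end{equation}
There are thus two numerical gradients,
\[
\GE=\int_0^T\rho^N_t\,\nabla\mu^N_t\d t,\qquad\GL=\frac1N\sum_{j=1}^N\int_0^TY_{j,t}\,\delta_{X_{j,t}}\d t .
\]
In the Eulerian, or optimize-then-discretize (OTD), gradient $\GE$, the function $\mu^N$ solves \eqref{eq:adj} with a kernel density estimate of the particles in place of $\rho$. The Lagrangian, or discretize-then-optimize (DTO), gradient $\GL$ is the exact derivative of the simulated objective.

For the linear equation, Hellmuth, Li and Yang \cite{HLY} reconciled the two adjoints through the identity $\E(Y_t\mid X_t=x)=\nabla\mu_t(x)$, and proved that both gradients converge. That identity holds only after conditioning, and for a singular kernel this matters. If $Y_j$ were equal to $\nabla\mu(X_j)$, the difference $Y_j-Y_k$ in \eqref{eq:Y} would cancel one power of the nonintegrable singularity $|\nabla K(z)|\sim|z|^{-2}$. But two particles at the same place have different futures, and hence different adjoints. We are led to ask:

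\medskip
\begin{center}
\emph{When the particles converge, must their pathwise adjoint give the right gradient?}
\end{center}
\medskip

The answer depends on the size of $L=\log(1/\eps)$ relative to $N$. Let the data be smooth, let $\rho_0>0$, and test the gradients against a smooth field $\phi$.

\begin{itemize}
\item \textbf{Eulerian convergence.} For every sequence $\eps\to0$, including $\eps=0$, both $\mathcal J(\rho^N_T)$ and $\langle\GE,\phi\rangle$ converge in probability to their continuum values (Section~\ref{sec:E}).

\item \textbf{Lagrangian convergence.} There is $c_0>0$ such that, for $L\le c_0N$,
\[
\langle\GL-\G,\phi\rangle=\OP(\eps^2+N^{-1/2}).
\]
The Monte Carlo rate therefore survives down to exponentially small blobs (Section~\ref{sec:conv}).

\item \textbf{Lagrangian divergence.} Suppose that $L\gg N\log^2N$ and that $(a,\phi,\psi)$ satisfies the generic conditions (A2)--(A3) below. Then $|\langle\GL,\phi\rangle|\to\infty$ in probability. With $\mathcal E=\int_0^T\|\rho_t\|_{L^2}^2\d t$ and $\mathcal N$ a standard normal variable,
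\begin{align*}
|\langle\GL,\phi\rangle|&=\eps^{-\pi\gamma^2\mathcal E/2+o_\PP(1)}&&\text{if }L\ll N^2,\\
\frac{\log|\langle\GL,\phi\rangle|}{N^2}&\ \Longrightarrow\ \frac{\pi^2\gamma^2\mathcal E^2}{2\,\mathcal N^2}&&\text{if }L\gg N^2\text{ or }\eps=0 .
\end{align*}
We also find the limit law for $L$ of order $N^2$ (Section~\ref{sec:div}).
\end{itemize}

So for point vortices, differentiation does not commute with the mean-field limit. This happens for every $T>0$ and every $\gamma\neq0$, even when $\rho$ is constant. It is not caused by an instability of the PDE.

The cause is close encounters. A pair at separation $Z$ stretches its relative tangent vector at a rate of order $N^{-1}|Z|^{-2}$, along an axis that turns with $Z$. The rapid winding of $Z$ cancels this to first order, and leaves growth at the rate $\gamma^2/(2N^2|Z|^2)$. Among all pairs of point vortices, the closest approach has logarithm of order $-N^2$, and $\sum\int|Z|^{-2}\d t$ is of order $N^4$. Most of the work goes into showing that the successive amplifications multiply, and are not lost through cancellation.

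\medskip\noindent\textbf{Relation to existing work.}
Adjoints of Monte Carlo particle solvers are surveyed in \cite{CY}. For deterministic particles with regular interactions, the particle and mean-field adjoints were related by Burger, Pinnau, Totzeck and Tse \cite{BPTT}. Chen, Li, Wang and Yang \cite{CLWY} proved the rate $N^{-1/2}$ for the gradient with respect to a $C^2_b$ kernel, with constants depending on its norm. Zhao \cite{Zhao} proved propagation of chaos for derivatives of McKean--Vlasov diffusions with respect to the initial values and the noise. Together with \cite{HLY}, these are the closest results we know. To our knowledge, neither convergence nor divergence of the pathwise gradient was known for the Biot--Savart kernel.

The random vortex method is due to Chorin \cite{Chorin}. Convergence of the forward system was proved in \cite{MP} with a cutoff, and in \cite{Osada,FHM,JW} without one. Theorem~\ref{thm:ref} below builds on the symmetrization and the two cancellations of Jabin and Wang \cite{JW}, and on a change of measure of the kind used for bounded kernels in \cite{Lacker}. Energy estimates for moments of derivatives of a flow, on which Section~\ref{sec:conv} relies, appear in fixed dimension in \cite{BFGM}.

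The ingredients of the two-particle analysis are classical. The logarithmic clock of planar Brownian motion goes back to \cite{Spitzer,PY}, and the computation of a Lyapunov exponent by correctors to \cite{APW}. Otto and Wagner \cite{OW} found intermittency of Jacobians for a single particle in a critical planar random drift. In stellar dynamics, close encounters are known to make the $N$-body problem exponentially unstable \cite{GHH}. Our result differs from the exploding gradients of chaotic simulators \cite{Metz} in that the horizon is fixed and the growth is in $N$.

\section{Mean-Field Correspondence}\label{sec:MF}

\begin{assumption}
The data satisfy the following conditions.
\begin{enumerate}
\item[(A1)] The fields $a,\phi$ and the function $\psi$ are smooth, and $\rho_0$ is a smooth positive probability density.
\item[(A2)] There are $C,c>0$ such that $\{|\det\nabla^2\psi|\le u\}$ has measure at most $Cu^c$ for all $u>0$.
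\item[(A3)] Either $a=0$ and $\nabla^2\phi$ vanishes nowhere, or the tensors $\nabla^2\phi$, $\nabla^2\partial_1a$, $\nabla^2\partial_2a$ are linearly independent at every point.
\end{enumerate}
\end{assumption}

\begin{remark}
Conditions (A2) and (A3) are used only in Section~\ref{sec:div}. Some condition is needed, since the tested gradient vanishes if $\phi=0$ or $\psi$ is constant. Condition (A2) holds if $0$ is a regular value of $\det\nabla^2\psi$, and linear dependence in (A3) has codimension four in the space of jets. By transversality, both hold for an open dense set of smooth $(a,\phi,\psi)$. An explicit example is $a=0$, $\phi=(\cos2\pi x^1,\sin2\pi x^1)$, $\psi=\cos2\pi x^1+\cos2\pi x^2$.
\end{remark}

Throughout, $\eps=\eps_N\in[0,1/8]$ and $N$ is large. Constants $C$ depend only on the data, $\gamma$, $T$ and $\eta$. We write $\xi_N=\OP(u_N)$ if $\xi_N/u_N$ is tight. By Lemma~\ref{lem:nocoll} in the appendix, the case $\eps=0$ follows from the case $0<\eps\le e^{-N^3}$. \emph{All proofs therefore assume $\eps>0$.}

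We identify $\R^2$ with $\mathbb C$. The kernel $K_\eps$ is odd and divergence free. Since $K$ is harmonic away from the origin, $K_\eps(z)=K(z)$ for $|z|\ge\eps$. For $|z|\le1/4$,
\begin{equation}\label{eq:kernel}
K_\eps(z)=i\gamma z\,\Omega(|z|)+K^{\rm reg}(z),\qquad\Omega(\varrho)=\varrho^{-2}\int_{|x|<\varrho}\eta_\eps\d x,
\end{equation}
where $K^{\rm reg}$ is smooth and independent of $\eps$. In particular $|K_\eps(z)|\le C|z|_\eps^{-1}$ and $|\nabla K_\eps(z)|\le C|z|_\eps^{-2}$, where $|z|_\eps=\max(|z|,\eps)$.

Let $\bar K=\frac{N-1}NK_\eps$. Let $\bar\rho,\bar\mu$ solve \eqref{eq:FP}--\eqref{eq:adj} with $\bar K$ in place of $K$, and put
\[
\bar b=a+\bar K*\bar\rho,\qquad\nu_t=\bar\rho_t^{\otimes N}.
\]
By Lemma~\ref{lem:pde}, $\bar\rho$ and $\bar\mu$ are smooth, and $\bar\rho$ is bounded below, uniformly in $N$ and $\eps$. Let $\PP$ be the law of \eqref{eq:X} on path space. The following comparison is used in all later sections.

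\begin{theorem}\label{thm:ref}
Under (A1) there is a smooth kernel $\Psi_t(x,y)\in\R^2$, with $|\Psi|\le C$ and $\int\Psi_t(x,y)\bar\rho_t(y)\d y=0$, with the following property. Let $\QQ$ be the law of \eqref{eq:X} with $b_j$ replaced by
\[
\tilde b_j(t,x)=b_j(x)-\frac1N\sum_{k\ne j}\Psi_t(x_j,x_k).
\]
Then $X_t$ has law exactly $\nu_t$ under $\QQ$ for every $t\le T$, and the relative entropy on $[0,T]$ satisfies $H(\PP\,|\,\QQ)\le C$.
\end{theorem}

\noindent\textbf{Discussion.}
Under $\QQ$ the particles keep the full singular interaction, yet they are independent at each fixed time. The entropy inequality gives
\begin{equation}\label{eq:contig}
\PP(B)\le\frac{C}{\log(1/\QQ(B))}
\end{equation}
for every event $B$. So a path functional that is tight, or tends to zero in probability, under $\QQ$ has the same property under $\PP$. In particular, a bound on a $\QQ$-expectation gives an $\OP$ bound. We use this repeatedly without comment.

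\begin{proof}[Proof of Theorem~\ref{thm:ref}]
Let $\Phi_t(x,y)$ be the symmetrization in $(x,y)$ of
\[
\big(K_\eps(x-y)-K_\eps*\bar\rho_t(x)\big)\cdot\nabla\log\bar\rho_t(x).
\]
It is bounded by $C$, because $K_\eps$ is odd and $\nabla\log\bar\rho_t$ is Lipschitz. The displayed function has zero $\bar\rho_t$-mean in $y$ by construction, and in $x$ because $\nabla\cdot K_\eps=0$. The same is then true of $\Phi_t$. Define
\[
\Psi_t(x,y)=\frac1{2\pi\bar\rho_t(x)}\int\nabla g(x-x')\,\Phi_t(x',y)\,\bar\rho_t(x')\d x'.
\]
This kernel is bounded and centered in $y$, and $\nabla_x\cdot(\bar\rho_t(x)\Psi_t)=\bar\rho_t(x)\Phi_t$. Hence
\[
\sum_j\nabla_j\cdot\big((b_j-\bar b(x_j))\nu_t\big)=\frac{\nu_t}N\sum_{j\neq k}\Phi_t(x_j,x_k)=\sum_j\nabla_j\cdot\big((b_j-\tilde b_j)\nu_t\big).
\]
The density $\nu_t$ solves the Fokker--Planck equation with drift $(\bar b(x_j))_j$. By this identity it also solves the one with drift $\tilde b$, which proves the first claim.

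By Girsanov's theorem, the relative entropy $H_t$ on $[0,t]$ satisfies $H_t'=\frac14\E_\PP|b-\tilde b|^2(t,X_t)$. Under $\nu_t$ and given $x_j$, the vectors $\Psi_t(x_j,x_k)$, $k\neq j$, are independent, centered and bounded. For a small constant $c$, the inequalities of Jensen and Hoeffding give
\[
\int e^{c|b-\tilde b|^2}\d\nu_t\le\frac1N\sum_j\int e^{cN|b_j-\tilde b_j|^2}\d\nu_t\le C.
\]
The entropy inequality now yields $H_t'\le C(H_t+1)$, and $H_0=0$.
\end{proof}

\section{Eulerian Formulation}\label{sec:E}

Let $\mu^N$ solve \eqref{eq:adj} with $\rho$ replaced by $\tilde\rho=\rho^N*\eta_h$, where $h=N^{-1/6}$. We only need consistency here, and have not optimized the rate.

\begin{theorem}\label{thm:E}
Under (A1), for any sequence $\eps\in[0,1/8]$,
\[
\mathcal J(\rho^N_T)-\mathcal J(\rho_T)=\OP(\eps^2+N^{-1/2}),\qquad\langle\GE-\G,\phi\rangle=\OP(\eps^2+N^{-1/3}).
\]
\end{theorem}

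\begin{proof}
For a deterministic bounded $f$, Theorem~\ref{thm:ref} and Lemma~\ref{lem:pde} give
\begin{equation}\label{eq:lln}
\E_\QQ|\langle\rho^N_t-\rho_t,f\rangle|\le C\|f\|_\infty(\eps^2+N^{-1/2}).
\end{equation}
This proves the first assertion, and reduces the second to a uniform bound on $\nabla w$, where $w=\mu^N-\mu$.

The fourth moment of a sum of independent variables gives $\E_\QQ|\tilde\rho_t(x)-\bar\rho_t*\eta_h(x)|^4\le C(Nh^2)^{-2}$, and the smoothing bias is $O(h^2)$. Hence $e_N:=\|\tilde\rho-\rho\|_{L^4([0,T]\times\TT)}=\OP(\eps^2+N^{-1/3})$. Since $K\in L^{4/3}$, Duhamel's formula shows that
\[
\|\nabla w_t\|_\infty\le C\int_t^T(s-t)^{-1/2}\Big((1+\|\tilde\rho_s\|_{L^4})\|\nabla w_s\|_\infty+\|\tilde\rho_s-\rho_s\|_{L^4}\Big)\d s.
\]
Apply H\"older's inequality in time, and then Gronwall's lemma to $\|\nabla w_t\|_\infty^4$. This gives $\sup_t\|\nabla w_t\|_\infty\le Ce_N$ on $\{e_N\le1\}$.
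\end{proof}

\section{Lagrangian Formulation: Convergence}\label{sec:conv}

It is convenient to replace the adjoint by the tangent process, which is adapted. For a field $v$ on $\TT$, write $\mathbf v(x)=(v(x_j))_{j\le N}$. Let $V_0=0$ and
\begin{equation}\label{eq:V}
\dot V=A(X)V+\boldsymbol\phi(X),\qquad(A(x)f)_j=\nabla a(x_j)f_j+\frac1N\sum_{k\ne j}\nabla K_\eps(x_j-x_k)(f_j-f_k).
\end{equation}
Equation \eqref{eq:Y} reads $\dot Y=-A^\top Y$, so that
\begin{equation}\label{eq:GN}
G_N:=\langle\GL,\phi\rangle=\frac1N\sum_j\nabla\psi(X_{j,T})\cdot V_{j,T}.
\end{equation}
We regard $V$ and $G_N$ as functionals of the path $X$, defined by these formulas under any law.

\subsection{Main Theorem}

\begin{theorem}\label{thm:conv}
Under (A1) there is $c_0>0$ such that, for any sequence with $e^{-c_0N}\le\eps\le1/8$,
\[
\langle\GL-\G,\phi\rangle=\OP(\eps^2+N^{-1/2}).
\]
\end{theorem}

A pathwise Gronwall argument cannot give this, because $A$ is not bounded uniformly in $N$. Instead we bound $A$ as a quadratic form, relative to the Laplacian in all $N$ variables. In the rest of this section, $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|$ refer to $L^2(\nu_t)$, with the Euclidean norm on vectors and the Frobenius norm on matrices. We call $\mathbf R$ a \emph{centered field} if
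\[
\mathbf R_j(x)=\frac1N\sum_{k\ne j}R_t(x_j,x_k),\qquad|R_t(x,y)|\le\frac C{|x-y|},\qquad\int R_t(x,y)\bar\rho_t(y)\d y=0 .
\]
For example, $(\tilde b_j-\bar b(x_j))_j$ is a centered field.

\begin{proposition}[Form bounds]\label{prop:form}
Let $L\le c_0N$ with $c_0$ small, and let $N$ be large. For smooth $f:\TT^N\to\R^{2N}$ and $u:\TT^N\to\R$, and a centered field $\mathbf R$,
\begin{align}
|\langle f,Af\rangle_t|&\le\tfrac18\|\nabla f\|^2+C\|f\|^2,\label{eq:formA}\\
|\langle u\mathbf R,f\rangle_t|&\le C\big(\|u\|\|\nabla f\|+\|\nabla u\|\|f\|+N^{-1/2}\|\nabla u\|\|\nabla f\|\big).\label{eq:formR}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
We work under $\QQ$. Let $\mathcal D=\partial_t-\Delta-(2\nabla\log\nu_t-\tilde b)\cdot\nabla$. Since $\nu_t$ solves the Fokker--Planck equation with drift $\tilde b$, we have $\nu\,\mathcal Df=\partial_t(f\nu)-\Delta(f\nu)+\nabla\cdot(\tilde bf\nu)$. Consequently
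\begin{equation}\label{eq:energy}
\frac12\frac{\mathrm d}{\mathrm dt}\|f\|^2+\|\nabla f\|^2=\langle f,\mathcal Df\rangle_t .
\end{equation}
By It\^o's formula, the conditional moments $Q_1=\E(V_t\mid X_t=x)$ and $Q_2=\E(V_t\otimes V_t\mid X_t=x)$ solve
\[
\mathcal DQ_1=AQ_1+\boldsymbol\phi,\qquad\mathcal DQ_2=AQ_2+Q_2A^\top+\boldsymbol\phi\otimes Q_1+Q_1\otimes\boldsymbol\phi.
\]
They are smooth, since all coefficients are smooth for fixed $N$ and $\eps$.

\emph{Step 1: $\E|V_t|^2\le CN$.} Let $v$ solve, on $\TT$ and with $v_0=0$,
\begin{equation}\label{eq:v}
\partial_tv-\Delta v-(2\nabla\log\bar\rho-\bar b)\cdot\nabla v=\nabla a\,v+\int\nabla\bar K(x-y)\big(v(x)-v(y)\big)\bar\rho(y)\d y+\phi .
\end{equation}
By Lemma~\ref{lem:pde}, $v$ is uniformly Lipschitz. Therefore $\mathbf R=\mathcal D\mathbf v-A\mathbf v-\boldsymbol\phi$ is a centered field. The difference $D_1=Q_1-\mathbf v$ solves $\mathcal DD_1=AD_1-\mathbf R$. From \eqref{eq:energy}, \eqref{eq:formA}, and \eqref{eq:formR} with $u=1$, we get $\|D_1\|\le C$.

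The symmetric matrix $D_2=Q_2-\mathbf v\otimes\mathbf v$ solves
\[
\mathcal DD_2=AD_2+D_2A^\top+\boldsymbol\phi\otimes D_1+D_1\otimes\boldsymbol\phi-\mathbf R\otimes\mathbf v-\mathbf v\otimes\mathbf R+2\sum_{l=1}^{2N}\partial_l\mathbf v\otimes\partial_l\mathbf v .
\]
We apply \eqref{eq:formA} to each column and each row of $D_2$. The terms containing $D_1$ have norm at most $C\sqrt N$. So does the last term, which is block diagonal with bounded blocks. Finally,
\[
|\langle\mathbf R\otimes\mathbf v,D_2\rangle_t|=|\langle\mathbf R,D_2\mathbf v\rangle_t|\le C\|\nabla(D_2\mathbf v)\|\le C\big(\sqrt N\|\nabla D_2\|+\|D_2\|\big).
\]
Gronwall's lemma gives $\|D_2\|\le C\sqrt N$. Taking the trace, $\E|V_t|^2\le\|\mathbf v\|^2+\sqrt{2N}\|D_2\|\le CN$.

\emph{Step 2: comparison of the two adjoints.} Let $y=\nabla\bar\mu$. Differentiating the adjoint equation gives
\[
\partial_ty+\Delta y+\bar b\cdot\nabla y+\nabla a^\top y+\int\nabla\bar K(x-x')^\top\big(y(x)-y(x')\big)\bar\rho(x')\d x'=0 .
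\]
Hence $\mathbf R'=(\partial_t+\Delta+\tilde b\cdot\nabla)\mathbf y+A^\top\mathbf y$ is a centered field. It\^o's formula for $\mathbf y\cdot V$ yields
\begin{equation}\label{eq:EL}
G_N=\int_0^T\langle\rho^N_t,\nabla\bar\mu_t\cdot\phi\rangle\d t+\frac{\sqrt2}N\sum_j\int_0^TV_j\cdot\nabla^2\bar\mu(X_j)\d W_j+\frac{I_T}N,
\end{equation}
where $I_t=\int_0^t\mathbf R'\cdot V\d s$ and $W$ is the driving noise under $\QQ$. By \eqref{eq:lln} and Lemma~\ref{lem:pde}, the first term is $\langle\G,\phi\rangle+O(\eps^2+N^{-1/2})$ in $L^1(\QQ)$. By Step~1, the second has variance at most $C/N$.

\emph{Step 3: the remainder.} The vector $\tilde V=(V,\sqrt N,I)$ solves a homogeneous linear equation with matrix
\[
\tilde A(f,f',f'')=\big(Af+N^{-1/2}f'\boldsymbol\phi,\ 0,\ \mathbf R'\cdot f\big).
\]
By Proposition~\ref{prop:form}, $\tilde A$ satisfies \eqref{eq:formA} with $\frac14$ in place of $\frac18$. The matrix $\tilde Q=\E(\tilde V_t\otimes\tilde V_t\mid X_t=x)$ solves $\mathcal D\tilde Q=\tilde A\tilde Q+\tilde Q\tilde A^\top$, and $\|\tilde Q_0\|=N$. By \eqref{eq:energy}, $\E I_T^2\le\|\tilde Q_T\|\le CN$.

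Thus $\E_\QQ|G_N-\langle\G,\phi\rangle|\le C(\eps^2+N^{-1/2})$, and \eqref{eq:contig} concludes the proof.
\end{proof}

\subsection{Proof of the form bounds}

\begin{proof}[Proof of Proposition~\ref{prop:form}]
Put $w_{jk}=|x_j-x_k|_\eps^{-1}$. Integrating the $(j,k)$ term of $\langle f,Af\rangle_t$ by parts in $x_k$ gives
\[
|\langle f,Af\rangle_t|\le C\|f\|^2+\frac CN\sum_{j\ne k}\int w_{jk}\Big(|\nabla_kf_j|(|f_j|+|f_k|)+|f_j|(|\nabla_kf_k|+|f_k|)+|f_j|^2\Big)\d\nu_t .
\]
By Lemma~\ref{lem:hardy}, the quantity
\[
B=\frac1{N^2}\sum_k\sum_{j,l\ne k}\int w_{jk}w_{lk}|f_j|^2\d\nu_t
\quad\text{satisfies}\quad
B\le C\Big(\frac{L^2}{N^2}+\frac1N\Big)\|\nabla f\|^2+C\Big(1+\frac LN\Big)\|f\|^2 .
\]
The first of the three sums above is at most $C\|\nabla f\|B^{1/2}$, by Cauchy--Schwarz in $(j,k)$ and the terms $l=j$ of $B$. In the second we sum over $j$ before applying Cauchy--Schwarz. Since $\sum_k\|N^{-1}\sum_{j\neq k}w_{jk}|f_j|\|^2\le B$, it is at most $C(\|\nabla f\|+\|f\|)B^{1/2}$. The third is at most $C(N^{-1}\|\nabla f\|^2+\|f\|^2)$, again by Lemma~\ref{lem:hardy}. This proves \eqref{eq:formA}.

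For \eqref{eq:formR}, split $u$ and $f_j$ into their $\bar\rho_t$-means in $x_k$ and the remainders. The product of the two means integrates to zero against $R_t(x_j,\cdot)$. This kernel is bounded in $L^{3/2}(\TT)$, and the $L^6(\TT)$ norms of the remainders are controlled by the Sobolev--Poincar\'e inequality. Therefore
\[
\Big|\int u\,R_t(x_j,x_k)\cdot f_j\d\nu_t\Big|\le C\big(\|u\|\|\nabla_kf_j\|+\|\nabla_ku\|\|f_j\|+\|\nabla_ku\|\|\nabla_kf_j\|\big).
\]
Sum over $j\neq k$, divide by $N$ and apply Cauchy--Schwarz.
\end{proof}

\section{Lagrangian Formulation: Divergence}\label{sec:div}

\subsection{Main Theorem}

Recall that $G_N=\langle\GL,\phi\rangle$ and $\mathcal E=\int_0^T\|\rho_t\|_{L^2}^2\d t$, and that $L=\infty$ for point vortices.

\begin{theorem}\label{thm:div}
Assume (A1)--(A3) and $L/(N\log^2N)\to\infty$. Then $|G_N|\to\infty$ in probability. More precisely, suppose that $L/N^2\to\lambda\in[0,\infty]$.
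\begin{enumerate}[(a)]
\item If $\lambda=0$, then $L^{-1}\log|G_N|\to\pi\gamma^2\mathcal E/2$ in probability.
\item If $\lambda>0$, then $N^{-2}\log|G_N|$ converges in law to the positive random variable $\Xi_\lambda$ with
\[
\E e^{-u\Xi_\lambda}=\exp\Big(-\pi|\gamma|\mathcal E\sqrt u\,\tanh\frac{\lambda|\gamma|\sqrt u}2\Big),\qquad u>0.
\]
In particular, $\Xi_\infty$ has the law of $\pi^2\gamma^2\mathcal E^2/(2\mathcal N^2)$, with $\mathcal N$ standard normal.
\end{enumerate}
\end{theorem}

The first assertion follows from (a) and (b) by passing to subsequences. We assume all the hypotheses of the theorem for the rest of the section.

For a pair $p=\{j<k\}$ write $Z_p=X_j-X_k$. We use two length scales,
\[
r_0=N^{-15},\qquad r=e^{-\log^2N}.
\]
Thus $\eps\ll r$, and $N^Cr^c\to0$ for all $C,c>0$. We fix a smooth nonincreasing cutoff $\omega$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
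\[
\beta=\frac\gamma{2N},\qquad S=4\sum_p\int_0^T\frac{\one_{\{\eps<|Z_p|<r\}}}{|Z_p|^2}\d t .
\]
We call $S$ the total clock of the encounters. Theorem~\ref{thm:div} is an immediate consequence of the next two propositions.

\begin{proposition}[Law of the clock]\label{prop:clock}
Assertions (a) and (b) hold with $\beta^2S/2$ in place of $\log|G_N|$.
\end{proposition}

\begin{proposition}[Growth of the gradient]\label{prop:growth}
We have $\log|G_N|=\beta^2S/2+\OP(N\log^2N)$.
\end{proposition}

\subsection{The law of the clock}

\begin{proof}[Proof of Proposition~\ref{prop:clock}]
Let $\kappa=\kappa_N>0$ and $\vartheta=\kappa\tanh(\kappa\log(r/\eps))$. We claim that
\begin{equation}\label{eq:laplace}
N^2\vartheta\to\vartheta_*\in(0,\infty)\qquad\text{implies}\qquad\E_\PP\,e^{-\kappa^2S/2}\to e^{-2\pi\mathcal E\vartheta_*}.
\end{equation}
For (a), take $\kappa^2=u\beta^2/L$, which gives $\vartheta_*=u\gamma^2/4$. For (b), take $\kappa^2=u\beta^2/N^2$, which gives $\vartheta_*=\frac12|\gamma|\sqrt u\tanh(\lambda|\gamma|\sqrt u/2)$. The continuity theorem for Laplace transforms then proves the proposition. The formula for $\Xi_\infty$ follows from $\E e^{-u/\mathcal N^2}=e^{-\sqrt{2u}}$.

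To prove \eqref{eq:laplace}, let $r_1=N^{-1/4}$. Let $f\le0$ be the radial $C^{1,1}$ function that vanishes for $\varrho=|z|\ge2r_1$ and satisfies
\[
\varrho f'(\varrho)=\begin{cases}0,&\varrho\le\eps,\\ \kappa\tanh(\kappa\log(\varrho/\eps)),&\eps\le\varrho\le r,\\ \vartheta\,\omega(\varrho/r_1),&\varrho\ge r.\end{cases}
\]
Then $|\nabla f|\le\vartheta/\varrho$, and
\[
\Delta f+|\nabla f|^2=\frac{\kappa^2}{\varrho^2}\one_{\{\eps<\varrho<r\}}-2\pi\vartheta\zeta+|\nabla f|^2\one_{\{\varrho>r\}},\qquad\zeta(z)=-\frac{\omega'(\varrho/r_1)}{2\pi r_1\varrho}.
\]
Here $\zeta$ is a probability density at scale $r_1$. Let $F=\sum_pf(Z_p)$. Since $\nabla F$ is bounded for fixed $N$, the process
\[
D_t=\exp\Big(F(X_t)-F(X_0)-\int_0^t\big(\Delta F+b\cdot\nabla F+|\nabla F|^2\big)\d s\Big)
\]
is a $\PP$-martingale. Its exponent is
\[
F(X_t)-F(X_0)-\frac{\kappa^2}2S_t+J_t-\int_0^t\mathrm{err}\d s,\qquad J_t=4\pi\vartheta\sum_p\int_0^t\zeta(Z_p)\d s,
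\]
where $S_t$ is the clock up to time $t$ and
\[
\mathrm{err}=2\sum_p|\nabla f(Z_p)|^2\one_{\{|Z_p|>r\}}+\sum_{j,k,l\text{ distinct}}\nabla f(X_j-X_k)\cdot\nabla f(X_j-X_l)+b\cdot\nabla F .
\]
In $b\cdot\nabla F$, the singular part \eqref{eq:kernel} of the interaction within a pair $p$ is orthogonal to $\nabla f(Z_p)$. The rest of the drift of that pair has bounded conditional first moment under $\nu_t$, given the two positions. Since $\|\nabla f\|_{L^1}\le C\vartheta r_1$ and $\|f\|_{L^1}\le C\vartheta r_1^2$, we obtain
\[
\E_\QQ|\mathrm{err}|\le C\big(N^2\vartheta^2\log^2N+N^3\vartheta^2r_1^2+N^2\vartheta r_1\big)\to0,\qquad\E_\QQ|F(X_t)|\le CN^2\vartheta r_1^2\to0 .
\]
Under $\nu_t$, the statistic $2N^{-2}\sum_p\zeta(Z_p)$ has variance at most $C(N^{-1}+N^{-2}r_1^{-2})$, and its mean tends to $\|\rho_t\|_{L^2}^2$ uniformly in $t$. Hence $J_T\to2\pi\mathcal E\vartheta_*$ in probability.

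Let $\tau$ be the first time at which $|F(X_0)|+J_t+\int_0^t|\mathrm{err}|\d s\ge2\pi\mathcal E\vartheta_*+1$, capped at $T$. Then $\PP(\tau=T)\to1$, and $D_\tau\le C$ because $F\le0$. Thus $D_\tau-e^{2\pi\mathcal E\vartheta_*-\kappa^2S/2}$ is bounded and tends to zero in probability. Since $\E_\PP D_\tau=1$, this proves \eqref{eq:laplace}.
\end{proof}

\subsection{An isolated pair}

From now on, \emph{with high probability} (w.h.p.) means with probability at least $1-CN^{-3}$, uniformly in the starting point. Consider
\begin{equation}\label{eq:pair}
\mathrm dZ=\mathsf k(Z)\d t+2\d B,\qquad\mathsf k(z)=4\beta iz\,\Omega(|z|),
\end{equation}
where $B$ is a planar Brownian motion. Let $\sigma$ be the first time at which $|Z|=2r$. Let $M_{u,t}$ be the propagator of $\dot U=\nabla\mathsf k(Z)U$ from time $u$ to time $t$, and let $m_t=\|M_{0,t}\|$ be its operator norm. Since $\det M_{u,t}=1$, we have $m_t\ge1$. Define the clock
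\[
s_t=4\int_0^t|Z_u|_\eps^{-2}\d u,\qquad s=s_\sigma,\qquad s^{\rm c}=\int_0^\sigma\eps^2|Z_t|_\eps^{-2}\d s_t,
\]
and the error
\begin{equation}\label{eq:err}
\mathfrak e=\frac{\log N}N(1+\sqrt s)+\one_{\{s\ge N^2\}}\log^2N+\frac s{N^3}+\frac{s^{\rm c}}{N^2}.
\end{equation}

\begin{lemma}\label{lem:pair}
Let $r/2\le|Z_0|\le2r$, and let $e$ be a fixed unit vector. Then $s>u$ with probability at most $Cu^{-1/2}$, for every $u>0$. Moreover, w.h.p.,
\begin{enumerate}[(i)]
\item $\|M_{u,t}\|\le N^Cm_t/m_u$ for all $0\le u\le t\le\sigma$;
\item $|M_{0,\sigma}e|\ge N^{-C}m_\sigma$;
\item $|\log m_\sigma-\beta^2s/2|\le C\mathfrak e$.
\end{enumerate}
\end{lemma}

\begin{proof}
The drift $\mathsf k$ is tangential, so $\log|Z|$ is a Brownian motion run with the clock $4\int|Z|^{-2}\d t\ge s_t$. The tail bound is that of its first passage time to a level at distance at most $\log4$. In particular $s\le N^6$ w.h.p.

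\emph{Step 1: a corrector.} Write $Z=\varrho e^{i\theta}$ and $U_t=M_{0,t}e=\exp(x_t+i\varphi_t)$. Put $\alpha=2(\theta-\varphi)$ and $\Sigma=-\varrho\Omega'/2$. Then $\Sigma=\varrho^{-2}$ for $\varrho\ge\eps$, and
\[
\dot U=4\beta i\big((\Omega-\Sigma)U-\Sigma e^{2i\theta}\bar U\big).
\]
Hence $\dot x=4\beta\Sigma\sin\alpha$ and $\dot\varphi=4\beta(\Omega-\Sigma-\Sigma\cos\alpha)$. The process $(\varrho,\alpha)$ has generator
\[
2\big(\partial_\varrho^2+\varrho^{-1}\partial_\varrho+4\varrho^{-2}\partial_\alpha^2\big)+8\beta\Sigma(1+\cos\alpha)\partial_\alpha .
\]
The function $q(\varrho)=\varrho^{-2}\int_0^\varrho u^3\Omega(u)\d u$ solves $q''+q'/\varrho-4q/\varrho^2=-2\Sigma$, and $q=\frac12+O(\eps^2|Z|_\eps^{-2})$. For a large constant $C_1$, set
\[
\chi=\beta q\sin\alpha+\beta^2\big(1-\omega(\varrho/\eps)\big)\Big(\frac{\cos\alpha}2+\frac{\cos2\alpha}{16}\Big)-C_1\beta^2N\Big(1+\frac{\varrho^2}{\eps^2}\Big)^{-1/N}.
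\]
This is a smooth function of $(Z,\varphi)$, with $|\chi|\le C/N$ and $|\nabla_Z\chi|\le C/(N|Z|_\eps)$.

The generator applied to the first term cancels $\dot x$ and leaves
\[
8\beta^2\Sigma q\,\big(\tfrac12+\cos\alpha+\tfrac12\cos2\alpha\big).
\]
The second term cancels the two cosines. What remains is $2\beta^2|Z|_\eps^{-2}$, up to errors $O(\beta^2\eps^2|Z|_\eps^{-4})$ and $O(N^{-3}|Z|_\eps^{-2})$. The third term contributes
\[
8C_1\beta^2\eps^2(\eps^2+\varrho^2)^{-2}+O(N^{-3}|Z|_\eps^{-2}),
\]
which makes the first error nonnegative. It\^o's formula therefore gives
\begin{equation}\label{eq:corr}
x_t=\beta^2\int_0^t\mathfrak d\d s_u+\mathcal M_t+O(N^{-1}),\qquad-\frac CN\le\mathfrak d-\frac12\le\frac CN+\frac{C\eps^2}{|Z|_\eps^2},
\end{equation}
where $\mathcal M$ is a continuous martingale with $\mathrm d\langle\mathcal M\rangle_t\le CN^{-2}\d s_t$.

Apply the exponential martingale inequality between every two integer clock values up to $N^6+1$. A union bound shows that, w.h.p., for all $u\le t\le\sigma$,
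\[
|\mathcal M_t-\mathcal M_u|\le CN^{-1}\sqrt{\log N}\,\big(1+\sqrt{s_t-s_u}\big).
\]
Since $\mathfrak d\ge1/4$, it follows that
\begin{equation}\label{eq:draw}
x_t-x_u\ge-C\log N\quad(u\le t\le\sigma),\qquad|x_\sigma-\beta^2s/2|\le C\mathfrak e .
\end{equation}

\emph{Step 2: from one vector to the matrix.} In the orthonormal frame whose first vector is $U_t/|U_t|$, the linear equation is upper triangular. Its diagonal entries are $\pm\dot x$, and its off-diagonal entry is bounded by $2\|\nabla\mathsf k(Z)\|$. Also $\int_0^\sigma\|\nabla\mathsf k(Z)\|\d t\le Cs/N\le CN^5$. By \eqref{eq:draw},
\[
\|M_{u,t}\|\le e^{|x_t-x_u|}+2\int_u^te^{x_t-x_v}\|\nabla\mathsf k(Z_v)\|e^{-(x_v-x_u)}\d v\le N^Ce^{x_t-x_u}.
\]
In particular $e^{x_t}\le m_t\le N^Ce^{x_t}$. This proves (i) and (ii), and also (iii) when $s\ge N^2$.

When $s<N^2$ we have $\beta^2s\le C\mathfrak e$, so $|x_\sigma|\le C\mathfrak e$. Use this for three fixed, pairwise nonparallel unit vectors $e$. They determine the quadratic form $M_{0,\sigma}^\top M_{0,\sigma}-\mathrm{Id}$. Hence $m_\sigma^2\le1+C(e^{C\mathfrak e}-1)\le e^{C'\mathfrak e}$, which gives (iii).
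\end{proof}

\subsection{An encounter in the full system}

An encounter of particles $1$ and $2$ amplifies only $V_1-V_2$. This component could be negligible compared with $V$ when the encounter starts. We show that the noise in the remaining coordinates restores it.

Away from the origin $\partial_z\partial_{\bar z}g$ is constant. So $\partial_z^4g$ is an elliptic function with one pole, of order four. Let $\mathcal Z$ be the finite symmetric set made of its zeros and the origin. Since $K=2i\gamma\partial_{\bar z}g$,
\begin{equation}\label{eq:third}
|\nabla^3K(z)(u_1,u_2,u_3)|=2|\gamma|\,|\partial_z^4g(z)|\,|u_1||u_2||u_3|,\qquad|\partial_z^4g(z)|\ge C^{-1}\dist(z,\mathcal Z)^4 .
\end{equation}
Call a configuration \emph{separated} if $|Z_p|=r$ for one pair $p$, and $\dist(Z_{p'},\mathcal Z)\ge r_0$ for all pairs $p'\neq p$. Let $\hat V=(V,1)\in\R^{2N+1}$, so that \eqref{eq:V} is a homogeneous equation for $\hat V$.

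\begin{lemma}\label{lem:enc}
Start \eqref{eq:X} from a separated configuration and \eqref{eq:V} from any vector $V_0$. If $a=0$, assume that $|N^{-1}\sum_jV_{j,0}|\le T\|\phi\|_\infty$. Define $\sigma$, $s$ and $\mathfrak e$ from the path of the close pair. Then $s>u$ with probability at most $C(u^{-1/2}+N^{-3})$, and w.h.p.
\[
\Big|\log\frac{|\hat V_\sigma|}{|\hat V_0|}-\frac{\beta^2s}2\Big|\le C\mathfrak e .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: decoupling.} Let the pair be $\{1,2\}$. In local coordinates put
\[
Z=X_1-X_2,\qquad y=\tfrac12(X_1+X_2),\qquad\xi=(y,X_3,\dots,X_N).
\]
Consider the law under which $Z$ solves \eqref{eq:pair} and $\xi$ has no drift. Then $\xi$ is a Brownian motion independent of $Z$, with covariance at least $t\,\mathrm{Id}$. Under this law, w.h.p.,
\begin{equation}\label{eq:short}
\sigma<Nr^2,\qquad\sup_{t\le\sigma}|\xi_t-\xi_0|<N^2r .
\end{equation}
Stop at $\sigma$, or earlier if one of these bounds is reached. Up to that time, the two drifts differ by at most $N^C$. By Girsanov's theorem and Pinsker's inequality, the stopped laws are within $N^Cr$ in total variation. We may therefore use the decoupled law, and the tail bound follows from Lemma~\ref{lem:pair}. The pathwise estimates below hold on the event where \eqref{eq:short} and the conclusions of that lemma hold.

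\emph{Step 2: upper bounds.} By linearity, rescale so that $|\hat V_0|=1$, and call the constant last coordinate $\varsigma$. Decompose $\hat V$ orthogonally into the components
\[
U=V_1-V_2,\qquad P=(V_*,V_3,\dots,V_N,\varsigma),\qquad V_*=\tfrac12(V_1+V_2),
\]
with norms such that $|\hat V|^2=\frac12|U|^2+|P|^2$. Define
\[
h_{\xi,P}(x)=\nabla a(x)V_*+\varsigma\phi(x)+\frac1N\sum_{k\ge3}\nabla K(x-X_k)(V_*-V_k).
\]
The interaction of the pair cancels in the equation for $V_*$. So \eqref{eq:V} gives
\begin{equation}\label{eq:UP}
\dot U=\nabla\mathsf k(Z)U+h_{\xi,P}(y+Z/2)-h_{\xi,P}(y-Z/2)+O(N^C|U|),\qquad\dot P=O(N^C|\hat V|).
\end{equation}
The difference of the two values of $h$ is $O(N^Cr|P|)$.

Use Duhamel's formula with the propagator $M\oplus\mathrm{Id}$, together with Lemma~\ref{lem:pair}(i). We find that $\sup_t|\hat V_t|/m_t\le1+N^Cr^2\sup_t|\hat V_t|/m_t$. Hence, for $t\le\sigma$,
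\begin{equation}\label{eq:duh1}
|\hat V_t|\le2m_t,\qquad|\hat V_t-(M_{0,t}\oplus\mathrm{Id})\hat V_0|\le N^Cr^2m_t .
\end{equation}
The same argument for the first equation in \eqref{eq:UP} gives
\begin{equation}\label{eq:duh2}
|U_t-M_{0,t}U_0|\le N^Cr^2(|U_0|+r)\,m_t .
\end{equation}

If $s<N^2$, then $\beta^2s+\log m_\sigma\le C\mathfrak e\le C\log N$. The norm of $(M_{0,\sigma}\oplus\mathrm{Id})\hat V_0$ lies between $m_\sigma^{-1}$ and $m_\sigma$, so \eqref{eq:duh1} proves the lemma in this case. If $s\ge N^2$, then $\mathfrak e\ge\log(1/r)$. It is therefore enough to prove that, w.h.p.,
\begin{equation}\label{eq:lower}
|U_\sigma|\ge r^5m_\sigma .
\end{equation}
If $|U_0|\ge r^{5/2}$, this follows from \eqref{eq:duh2} and Lemma~\ref{lem:pair}(ii) with $e=U_0/|U_0|$. Assume from now on that $|U_0|<r^{5/2}$.

\emph{Step 3: a Gaussian term.} Let $H(\xi)=\nabla h_{\xi,P_0}(y)$, and define the bilinear map $\Theta(z,w)=(\partial_wH)(\xi_0)\,z$. Then $\|\Theta\|\le N^C$. By \eqref{eq:duh1} and \eqref{eq:duh2}, we have $|P_t-P_0|\le N^Cr^2m_t$ and $|U_t|\le2r^{5/2}m_t$. A Taylor expansion in \eqref{eq:UP} gives
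\[
\dot U=\nabla\mathsf k(Z)U+H(\xi_0)Z+\Theta(Z,\xi-\xi_0)+O(N^Cr^{5/2}m_t).
\]
By Duhamel's formula and Lemma~\ref{lem:pair}(i),
\begin{equation}\label{eq:gauss}
U_\sigma=U^*+\Gamma+O(N^Cr^{9/2}m_\sigma),\qquad\Gamma=\int_0^\sigma M_{u,\sigma}\Theta(Z_u,\xi_u-\xi_0)\d u,
\end{equation}
where $U^*$ depends only on the path of $Z$. Given that path, $\Gamma$ is Gaussian. We shall show that, w.h.p.,
\begin{equation}\label{eq:var}
\E\big(|\Gamma|^2\mid Z\big)\ge N^{-C}r^8m_\sigma^2 .
\end{equation}
One coordinate of $\Gamma$ then carries at least half of this variance. So the conditional probability that $|U^*+\Gamma|\le r^{17/4}m_\sigma$ is at most $N^Cr^{1/4}$, and \eqref{eq:lower} follows from \eqref{eq:gauss}.

\emph{Step 4: $\|\Theta\|\ge N^{-C}$.} All quantities in this step are taken at time zero. If $w$ moves only $X_k$, then \eqref{eq:third} and the separation give $\|\Theta\|\ge N^{-C}|V_k-V_*|$. If $w$ moves all components of $\xi$ by the same vector $e$, then
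\[
\Theta(z,w)=\nabla^2(\partial_{V_*}a+\varsigma\phi)(y)(z,e).
\]
In the second case of (A3), this gives $\|\Theta\|\ge N^{-C}(|V_*|+\varsigma)$. In the first case it gives $\|\Theta\|\ge N^{-C}\varsigma$, while the hypothesis on $\sum_jV_j$ gives $|V_*|\le C\varsigma+\max_{k\ge3}|V_k-V_*|$. In both cases $\|\Theta\|\ge N^{-C}|P_0|$, and $|P_0|\ge1/2$. Fix a unit vector $w$ such that the linear map $\Theta(\cdot,w)$ has norm at least $N^{-C}$.

\emph{Step 5: proof of \eqref{eq:var}.} Let $f(u)=M_{u,\sigma}\Theta(Z_u,w)$ and $F(u)=\int_u^\sigma f(v)\d v$. Writing $\Gamma$ as a Wiener integral against $\xi$ gives $\E(|\Gamma|^2\mid Z)\ge\int_0^\sigma|F|^2\d u$.

Let $\tau_1=N^{-4}r^2$. W.h.p., $r/2\le|Z|\le3r/2$ on $[0,2\tau_1]$. On this event $\|M_{0,u}^{\pm1}\|\le2$ for $u\le2\tau_1$, and
\[
Z_{\tau_1}=Z_0+2B_{\tau_1}+O(N^{-5}r).
\]
Every coordinate of $B_{\tau_1}$ has standard deviation $N^{-2}r$. So w.h.p.\ the component of $Z_{\tau_1}$ along the top singular direction of $\Theta(\cdot,w)$ has modulus at least $N^{-5}r$. Apply Lemma~\ref{lem:pair}(ii) from time $\tau_1$, with $e$ the direction of $\Theta(Z_{\tau_1},w)$. We obtain $|f(\tau_1)|\ge N^{-C_2}rm_\sigma$ w.h.p., for some constant $C_2$.

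Let $\tau_2\le\tau_1$ be deterministic. W.h.p., for all $u\in[\tau_1,\tau_1+\tau_2]$,
\[
|Z_u-Z_{\tau_1}|\le N\sqrt{\tau_2},\qquad\|M_{u,\sigma}-M_{\tau_1,\sigma}\|\le Cm_\sigma\tau_2/r^2 .
\]
Hence $|f(u)-f(\tau_1)|\le N^{C_3}\sqrt{\tau_2}\,m_\sigma$, with $C_3$ independent of $\tau_2$. Choose $\tau_2=r^2N^{-2C_2-2C_3-4}$. On this interval, the component of $F$ along $f(\tau_1)$ is then monotone, with slope at least $\frac12N^{-C_2}rm_\sigma$ in modulus. Consequently
\[
\int_0^\sigma|F|^2\d u\ge\frac{\tau_2^3}{48}N^{-2C_2}r^2m_\sigma^2\ge N^{-C}r^8m_\sigma^2 .\qedhere
\]
\end{proof}

\subsection{Summation over encounters}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Let $\sigma_0'=0$. Let $\sigma_n$ be the first time after $\sigma_{n-1}'$ at which some pair is within distance $r$, and let $\sigma_n'$ be the next time at which that pair is at distance $2r$. Write $s_n,s_n^{\rm c},\mathfrak e_n$ for the quantities attached to this encounter.

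Consider the event of Lemma~\ref{lem:sep}, whose probability tends to one. On it, every encounter that starts before $T$ starts from a separated configuration and ends before $T$. Moreover, every time at which $|Z_p|<r$ belongs to an encounter of the pair $p$. By the same lemma, there are $\OP(N^2)$ encounters.

\emph{Step 1: between encounters.} At these times,
\[
\Big|\frac{\mathrm d}{\mathrm dt}\log|\hat V|\Big|\le C\sqrt N+\frac CN\sum_p\frac{\one_{\{|Z_p|\ge r\}}}{|Z_p|^2}.
\]
The right side has $\QQ$-expectation at most $CN\log^2N$. So these times contribute $\OP(N\log^2N)$ to $\log|\hat V_T|$.

\emph{Step 2: during encounters.} If $a=0$, then $\frac{\mathrm d}{\mathrm dt}\sum_jV_j=\sum_j\phi(X_j)$, because $\nabla K_\eps$ is even. By the strong Markov property under $\PP$, Lemma~\ref{lem:enc} therefore applies at $\sigma_n$ whenever $\sigma_n\le T$ and $X_{\sigma_n}$ is separated.

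Fix $\Lambda>0$. Outside an event of probability $C\Lambda/N$, the conclusion of that lemma holds for all such $n\le\Lambda N^2$, and $s_n\le N^6$. By the tail bound, the first two terms of \eqref{eq:err}, with $s$ replaced by $\min(s,N^6)$, have conditional expectation at most $CN^{-1}\log^2N$. Since $\Lambda$ is arbitrary, their sum over all encounters is $\OP(N\log^2N)$.

Next, on the event of Lemma~\ref{lem:sep},
\[
\Big|\sum_ns_n-S\Big|+\sum_ns_n^{\rm c}\le C\sum_p\int_0^T\Big(\frac{\one_{\{r\le|Z_p|\le2r\}}}{r^2}+\frac{\eps^2}{|Z_p|_\eps^4}\Big)\d t .
\]
The right side has $\QQ$-expectation at most $CN^2$. Also $S=\OP(N^4)$, by Proposition~\ref{prop:clock}. Hence $\sum_n\mathfrak e_n=\OP(N\log^2N)$, and
\begin{equation}\label{eq:normV}
\log|\hat V_T|=\beta^2S/2+\OP(N\log^2N).
\end{equation}

\emph{Step 3: the terminal projection.} By \eqref{eq:GN}, $|G_N|\le C|\hat V_T|$. For a lower bound, let $t_0=T-r^2$. By Lemma~\ref{lem:sep}, (A2) and Theorem~\ref{thm:ref}, with probability tending to one all distances at time $t_0$ exceed $r_0$, and $|\det\nabla^2\psi(X_{j,t_0})|\ge N^{-C}$ for all $j$. With probability tending to one, no particle then moves by more than $Nr$ during $[t_0,T]$. In that case $|\hat V_T-\hat V_{t_0}|\le N^Cr^2|\hat V_{t_0}|$, and
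\[
NG_N=\sum_j\nabla\psi(X_{j,t_0})\cdot V_{j,t_0}+\sqrt2\sum_jV_{j,t_0}\cdot\nabla^2\psi(X_{j,t_0})(W_{j,T}-W_{j,t_0})+O(N^Cr^2|\hat V_{t_0}|).
\]
By \eqref{eq:normV} and Proposition~\ref{prop:clock}, $|V_{t_0}|\ge1$ with probability tending to one. Given the past at time $t_0$, the second sum is then Gaussian with standard deviation at least $N^{-C}r|\hat V_{t_0}|$. So the two sums together exceed $r^{3/2}|\hat V_{t_0}|$ in modulus, except with conditional probability $N^Cr^{1/2}$. Thus $|G_N|\ge r^2|\hat V_T|$ with probability tending to one, and \eqref{eq:normV} concludes the proof.
\end{proof}

\section{Conclusion}

For the viscous vortex model, the choice between OTD and DTO can decide whether the computed gradient converges at all. The Eulerian gradient depends on the particles only through their empirical measure, and it inherits propagation of chaos. The Lagrangian gradient also records encounters at distances that the empirical measure does not resolve. A blob radius of $e^{-c_0N}$ suppresses their effect. For nondegenerate data and $\log(1/\eps)\gg N\log^2N$ they dominate, with a strength set by $\gamma$ and $\int_0^T\|\rho_t\|_{L^2}^2\d t$.

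We have not determined what happens when $\log(1/\eps)$ lies between $c_0N$ and a multiple of $N\log^2N$. Our results concern continuous time. A time step introduces a further small scale, which we have not analyzed.

\appendix

\section{A-priori estimates}

\subsection{Continuum solutions}

\begin{lemma}\label{lem:pde}
Under (A1), $C^{-1}\le\bar\rho\le C$. The functions $\bar\rho$ and $\bar\mu$, and the solution $v$ of \eqref{eq:v}, are bounded in every $C^k(\TT)$, uniformly in $t\le T$, $N$ and $\eps$. Moreover,
\[
\|\bar\rho_t-\rho_t\|_{C^1}+\|\bar\mu_t-\mu_t\|_{C^1}\le C(\eps^2+N^{-1}).
\]
\end{lemma}

\begin{proof}
The field $\bar K*\bar\rho$ is divergence free, so the maximum principle gives the bounds on $\bar\rho$. Since $\|\bar K\|_{L^1}\le\|K\|_{L^1}$, convolution with $\bar K$ is uniformly bounded on each $C^k$. The integral in \eqref{eq:v} equals $\nabla(\bar K*\bar\rho)v-\bar K*\nabla\cdot(\bar\rho v)$. So each of the three equations is a heat equation with terms of order at most one.

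The $C^k$ bounds follow by induction on $k$, first for $\bar\rho$ and then for $\bar\mu$ and $v$. Each step uses Duhamel's formula, the estimate $\|\nabla e^{t\Delta}f\|_\infty\le Ct^{-1/2}\|f\|_\infty$ and Gronwall's lemma. The differences $\bar\rho-\rho$ and $\bar\mu-\mu$ solve linear equations of the same type. Their sources are controlled by
\[
\|(\bar K-K)*f\|_{C^k}\le C(\eps^2+N^{-1})\|f\|_{C^{k+2}}.\qedhere
\]
\end{proof}

\subsection{Hardy inequalities}

\begin{lemma}\label{lem:hardy}
Let $w_{jk}=|x_j-x_k|_\eps^{-1}$, and let $j,k,l$ be distinct. For smooth $u$ on $\TT^N$, with norms in $L^2(\nu_t)$,
\begin{align*}
\int w_{jk}|u|^2\d\nu_t&\le C\big(\|\nabla_ku\|^2+\|u\|^2\big),\\
\int w_{jk}^2|u|^2\d\nu_t&\le C\big(L^2\|\nabla_ku\|^2+L\|u\|^2\big),\\
\int w_{jk}w_{lk}|u|^2\d\nu_t&\le C\big(\|\nabla_ku\|^2+\|\nabla_lu\|^2+\|u\|^2\big).
\end{align*}
\end{lemma}

\begin{proof}
Freeze all variables except $x_k$, or except $(x_k,x_l)$. In these variables $\nu_t$ is comparable to Lebesgue measure. The first inequality follows from $|z|^{-1}\in L^{3/2}$ and $H^1\subset L^6$.

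For the second, the mean of $u$ contributes at most $CL\|u\|^2$. To the remainder we apply the classical planar Hardy inequality
\[
\int_\TT\frac{|u|^2}{|z|^2\log^2|z|}\d z\le C\|u\|_{H^1}^2,
\]
together with Poincar\'e's inequality and the bound $|z|\log(1/|z|)\le CL|z|_\eps$.

For the third, use the variables $z=x_j-x_k$ and $z'=x_l-x_k$. By the first inequality, we may localize near $z=z'=0$. With $D=|z|+|z'|$, we have $(|z||z'|)^{-1}=D^{-1}(|z|^{-1}+|z'|^{-1})$. Since $|z|^{-1}=\nabla\cdot(z/|z|)$, integration by parts gives
\[
\int\frac{|u|^2}{D|z|}\le\int\Big(\frac{2|u||\nabla u|}D+\frac{|u|^2}{D^2}\Big).
\]
Hardy's inequality in $\R^4$ bounds the right side. The term with $|z'|^{-1}$ is symmetric.
\end{proof}

\subsection{Particle systems}

The absence of collisions is classical \cite{Takanobu}. We include the short argument.

\begin{lemma}\label{lem:nocoll}
Point vortices almost surely do not collide. For each $N$ there is $\eps\in(0,e^{-N^3}]$ such that the systems \eqref{eq:X}--\eqref{eq:Y} with radii $0$ and $\eps$ coincide on $[0,T]$ with probability at least $1-1/N$.
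\end{lemma}

\begin{proof}
The function $\sum_pg(Z_p)$ is bounded above, and the vortex interaction conserves it. Off the diagonals, its Laplacian and its derivative along $(a(x_j))_j$ are bounded for fixed $N$. Before the first collision, it is therefore a continuous local martingale plus a process with bounded derivative. A continuous local martingale that is bounded above has a finite limit. So the function cannot tend to $-\infty$ in finite time. Hence $\min_{t\le T}\min_p|Z_p|>0$ almost surely. The two systems agree whenever this minimum exceeds $\eps$.
\end{proof}

\begin{lemma}\label{lem:sep}
With $\PP$-probability tending to one, the following hold.
\begin{enumerate}[(i)]
\item At the times $0$, $T-r^2$ and $T$, all distances $|Z_p|$ exceed $r_0$.
\item There are no $t\le T$ and $p\ne p'$ with $|Z_p|\le r_0$ and $\dist(Z_{p'},\mathcal Z)\le r_0$.
\end{enumerate}
Moreover, the total number of passages of the distances $|Z_p|$ from $r$ to $2r$ during $[0,T]$ is $\OP(N^2)$.
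\end{lemma}

\begin{proof}
By \eqref{eq:contig} we may work under $\QQ$, whose generator is $\mathcal L=\Delta+\tilde b\cdot\nabla$. Assertion (i) fails with probability at most $CN^2r_0^2$.

For (ii), fix $p\neq p'$ and $z\in\mathcal Z$, and let $F=\omega(|Z_p|/r_0)\,\omega(|Z_{p'}-z|/r_0)$. Under $\nu_t$ the pair $(Z_p,Z_{p'})$ has a bounded density, so the support of $F$ has measure at most $Cr_0^4$. Each $\tilde b_j$ is bounded in $L^{3/2}(\nu_t)$. By It\^o's formula and H\"older's inequality,
\[
\QQ\Big(\sup_{t\le T}F(X_t)=1\Big)\le\E F(X_0)+\E\int_0^T|\mathcal LF|\d t\le C\big(r_0^2+r_0^{-1}r_0^{4/3}\big)\le CN^{-5}.
\]
There are at most $CN^4$ choices of $(p,p',z)$.

Finally, let $F=\omega(|Z_p|/r)$. It decreases by one on each passage, and its increment on an unfinished passage is nonpositive. So the expected number of passages of the pair $p$ is at most
\[
\E\int_0^T|\mathcal LF|\d t\le C\big(r^{-2}r^2+r^{-1}(r^2+r/N)\big)\le C.\qedhere
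\]
\end{proof}

\end{document}
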